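# Convergence and Escape of Tensor Factorization for Low-Rank Tensor Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*—The tensor factorization algorithm TCTF of Zhou, Lu, Lin and Zhang has the following guarantee: if its iterates are bounded, their accumulation points are Karush-Kuhn-Tucker (KKT) points. We analyze the same algorithm without assuming boundedness. On every input, the low-rank iterates either converge with finite length or escape to infinity at a polynomial speed. The objective converges at a polynomial rate in both cases, and the rate $1/k$ separates them. For almost all data, we prove an error bound on the whole tensor space. It implies that the fitted observations converge in mean square even during escape. Under random sampling at a fixed ratio, we further show that a convergent run cannot lose rank in the limit, and that almost every run which does not escape converges linearly to a local minimizer. Escape cannot be excluded: a single missing entry causes it for almost all data and an open set of starting points.**

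***Index Terms*—Tensor Completion, Tensor Factorization, Alternating Minimization, Error Bound.**

## I. Introduction

Tensor completion estimates a multi-way array from a subset of its entries. For 3-way data, a common model is low tubal rank, defined through the t-product [2]. Zhou *et al.* [1] proposed to fit this model by solving

$$\min_{X,Y,C}\ \tfrac12\|X*Y-C\|_F^2,\quad \text{s.t. } P_\Omega(C-M)=0, \tag{1}$$

where $M$ is the data tensor and $\Omega$ is the observed set. Their algorithm, TCTF, minimizes over the three blocks in turn and occasionally shrinks the factors. For matrices, it is the basic iteration of LMaFit [3].

The main theorem of [1, Theorem 2] assumes that the iterates are bounded. It concludes that the objective decreases and that accumulation points are KKT points. It gives neither a limit nor a rate, and it allows saddle points. Moreover, the sublevel sets of (1) are unbounded, so the assumption is not automatic.

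Two obstacles stand in the way of a stronger theorem. The iterates may tend to infinity, where local gradient inequalities give no information. They may also approach a tensor of lower rank, where the least squares subproblems degenerate. We treat both without changing the algorithm. Our contributions are as follows.

(1) For all data, patterns and starting points, we prove a dichotomy between convergence and escape, with polynomial rates in both cases (Theorem 1).

(2) For every pattern and almost all data, the residual has a mean-square limit on every run, including escaping runs. Convergent runs converge linearly (Theorem 2).

(3) For large random patterns and almost all data, we exclude loss of rank in the limit. Bounded runs then converge to local minimizers from almost every start (Theorem 3).

(4) The boundedness assumption of [1] fails with positive probability when just one entry is missing. We find the exact speed of this escape (Theorem 4).

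## II. Notations and Preliminaries

### A. Notations

Tensors are real. We write $\bar A^{(i)}$ for the $i$-th frontal slice of the discrete Fourier transform of $A$ along its third dimension. The t-product, written $AB$ from now on, the conjugate transpose $A^*$ and the pseudo-inverse $A^\dagger$ act slice by slice in the Fourier domain. The Euclidean inner product is

$$\langle A,B\rangle=\frac1{n_3}\sum_i\operatorname{Re}\operatorname{tr}\big(\bar A^{(i)*}\bar B^{(i)}\big),$$

and $\|\cdot\|$ is its norm. The multi-rank of $A$ is $(\operatorname{rank}\bar A^{(i)})_i$, and its largest component is the tubal rank.

Let $\Omega\ne\emptyset$, let $P=P_\Omega$, and let $E$ be the space of tensors supported on $\Omega$. Only $PM$ matters, so we take $M\in E$. "Almost every" refers to Lebesgue measure. The letters $c,K$ denote positive constants that may change from line to line.

### B. Basic Knowledge

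The tensors of multi-rank $\boldsymbol s$ form a smooth semialgebraic manifold $\mathcal M_{\boldsymbol s}$. Put $U_Z=ZZ^\dagger$ and $V_Z=Z^\dagger Z$. The orthogonal projector onto its tangent space $T_Z$ is

$$\Pi_ZA=U_ZA+AV_Z-U_ZAV_Z .$$

We use standard semialgebraic geometry [4]: quantifier elimination, semialgebraic choice, finite smooth stratification, and the fact that a semialgebraic set of positive measure contains a ball. We also need two known results.

**Lemma 1** (Puiseux's theorem with parameters [5]). *Let $h(M,t)$ be a semialgebraic map, defined for $M$ in a ball and small $t>0$. On a smaller ball and for small $t$, either $h\equiv0$, or*

$$h=t^aH(M,t^{1/q}),$$

*where $a\in\mathbb Q$, $q\in\mathbb N$, $H$ is analytic up to $t=0$, and $H(M,0)\ne0$.*

In particular, $\|\partial_Mh\|+t\|\partial_th\|=O(\|h\|)$. If $h\to0$ as $t\to0$, then also $\|h\|=O(t\|\partial_th\|)$.

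**Lemma 2** ([6, Theorem 5.1]; see [7, Theorem 5]). *Suppose the derivative of a $C^1$ map at a fixed point has an eigenvalue of modulus greater than one. Then the fixed point has a neighborhood such that the points whose forward orbits stay in it form a null set.*

## III. Convergence of Tensor Factorization

We recall the algorithm, state the results, and then compare them with earlier work. All proofs are in the Appendix.

### A. Formulation and Algorithm

Define

$$G(Z)=P(Z-M),\qquad f(Z)=\tfrac12\|G(Z)\|^2,\qquad g(Z)=\|\Pi_ZG(Z)\|.$$

We call $Z$ *critical* if $g(Z)=0$, that is, if $G(Z)^*Z=0$ and $ZG(Z)^*=0$. Suppose $Z=XY$ is critical and both factors have the multi-rank of $Z$. Then $(X,Y,Z-G(Z))$ is a KKT point of (1), with multiplier $G(Z)$.

The factors have *sizes* $\boldsymbol r=(r_i)$, meaning that $\bar X^{(i)}$ is $n_1\times r_i$ and $\bar Y^{(i)}$ is $r_i\times n_2$. Conjugate slices have equal sizes. With $Z^k=X^kY^k$, one iteration of TCTF is

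$$C^{k+1}=Z^k-G(Z^k),\quad X^{k+1}=C^{k+1}(Y^k)^\dagger,\quad Y^{k+1}=(X^{k+1})^\dagger C^{k+1}. \tag{2}$$

After (2), the rank-decreasing step of [1] either does nothing or lowers some sizes. In the latter case it truncates the SVDs of the slices of $Z^{k+1}$ and refactors them. It can act only finitely often. Our results hold for any rule that triggers it and treats conjugate slices alike.

A *run* is an infinite sequence generated in this way. The values $f(Z^k)$ eventually decrease to a limit $f_\infty$ (Lemma 3). We put

$$e_k=f(Z^k)-f_\infty,\qquad d_k=\|Z^{k+1}-Z^k\|.$$

### B. Convergence Analysis

The first theorem makes no assumption on the data, the pattern or the start.

**Theorem 1.** *For every run there is $\delta>0$ such that exactly one of the following holds.*

(1) *Convergence: $\sum_kd_k<\infty$, and $Z^k$ tends to a critical point $Z_\star$, with*

$$e_k=O(k^{-1-\delta}),\qquad \|Z^k-Z_\star\|=O(k^{-\delta}).$$

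(2) *Escape: for all large $k$,*

$$k^\delta\le\|Z^k\|\le k^{1/2-\delta},\qquad e_k\le k^{-\delta},$$

*and $e_k\ge k^{-1+\delta}$ for infinitely many $k$.*

Thus one bounded subsequence forces convergence of the whole sequence $Z^k$. Also, $Z^k$ converges if and only if $e_k=O(1/k)$.

The next theorem concerns almost all data. It therefore applies with probability one to a low-rank tensor observed with Gaussian noise, which is the model of [1].

**Theorem 2.** *For every $\Omega$ and almost every $M$, there are a finite set $S\subset E$ and a constant $K$ such that*

$$\operatorname{dist}(G(Z),S)\le K(1+\|Z\|)\,g(Z)\quad\text{for every tensor }Z. \tag{3}$$

*Moreover, every run has the following properties.*

(1) *There are $G_\infty\in S$ and $\delta>0$ such that*

$$\frac1k\sum_{j=k}^{2k-1}\|G(Z^j)-G_\infty\|^2=O(k^{-\delta}).$$

(2) *If the run does not escape, then $e_k$ and $\|Z^k-Z_\star\|$ are $O(\lambda^k)$ for some $\lambda<1$.*

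Since $G(Z^j)=PZ^j-M$, part (1) gives a limit for the fitted observations even when the imputed entries diverge. Part (2) allows rank-deficient and non-isolated limits.

### C. Rank and Optimality of the Limit

A critical point whose rank is below the factor sizes need not be stationary for the rank-constrained problem. Random sampling rules out such a loss of rank in the limit.

**Theorem 3.** *Fix $p\in(0,1)$, $n_3$ and $\hat r\ge1$. Observe each entry independently with probability $p$. Let $n=\min(n_1,n_2)\to\infty$ with $\log\max(n_1,n_2)=o(n)$. With probability tending to one, $\Omega$ has the following properties for almost every $M$ and all initial sizes at most $\hat r$.*

(1) *On every run that does not escape, $(X^k,Y^k,C^k)$ converges linearly. The limit $Z_\star$ has the multi-rank of $Z^k$ for large $k$.*

(2) *For almost every $(X^0,Y^0)$, the run either escapes or converges linearly to a local minimizer of (1) with the final sizes.*

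### D. Differences from Prior Work

(1) *The same iteration.* The guarantees in [1], [3] assume boundedness and do not give a limit of the whole sequence. The recent analysis of a related three-block scheme [8] also concerns subsequences. Whole-sequence convergence is known for a regularized t-product model solved by a proximal method [9]. We add neither regularization nor proximal terms.

(2) *Low-rank descent methods.* The closest general result is due to Schneider and Uschmajew [10], for projected line-search methods. It requires a cluster point, and its exponent is unspecified. Their stationarity conclusion requires a full-rank limit. Loss of rank is a real obstruction for general objectives [11]. Fast local rates follow from Morse-Bott type assumptions [12], and Łojasiewicz exponents are known for several factorization problems [13]. Here we cover runs without cluster points, and we prove the required nondegeneracy and rank properties.

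(3) *Recovery guarantees.* Results such as [14], [15] recover an incoherent ground truth using other algorithms with special initializations. Our results describe TCTF from arbitrary starts and do not assert recovery.

(4) *Borrowed ideas.* We use the Łojasiewicz descent argument [16] and Kurdyka's curve argument [17]. The first inequality of Lemma 4 is a manifold version of one by D'Acunto and Grandjean [18]. Finiteness of asymptotic critical values goes back to [19]. The use of Sard's theorem on conormal sets is in the spirit of [20]. Saddle avoidance follows [7], [21]. Lemma 8 uses Roth's diagonal codes [22] and the embedding method of Alon and Füredi [23].

## IV. Escape with One Missing Entry

We now show that escape cannot be removed from Theorem 1. Let $\Omega$ omit only the entry $(1,1,1)$. Keep the sizes fixed, with $1\le r_i<\min(n_1,n_2)$. Filling the missing entry with $t$ gives a tensor $C(t)$ with Fourier slices

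$$\begin{bmatrix}t+c_i&b_i^*\\ a_i&D_i\end{bmatrix}.$$

Let $R_i$ be $D_i$ minus its best approximation of rank $r_i-1$. Define the real number

$$\gamma=\frac1{n_3}\sum_i a_i^*R_ib_i .$$

**Theorem 4.** *Suppose that $\gamma\neq0$ and $\sigma_{r_i-1}(D_i)>\sigma_{r_i}(D_i)$ for all $i$, where $\sigma_0=\infty$. Then, for a nonempty open set of starts,*

$$|Z^k_{111}|\sim(3|\gamma|k)^{1/3},\qquad e_k=\Theta(k^{-1/3}).$$

For generic $D_i$, the gaps are positive and $\gamma$ is a nonzero real bilinear form in $(a_i)_i$ and $(b_i)_i$. The hypotheses therefore hold for almost all data. They also hold for almost all noiseless data of multi-rank $\boldsymbol r$, since the form remains nonzero on the column and row spaces of the $D_i$. In both cases, a Gaussian start escapes with positive probability.

## V. Conclusion

Every run of TCTF converges or escapes, and both behaviors obey polynomial rates. For almost all data, the residual has a mean-square limit in either case. Under random sampling, almost every bounded run converges linearly to a local minimizer.

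The exponents in Theorem 1 are not explicit. We do not prove ordinary convergence of the residual on every escaping run. Theorem 3 is proved only for a fixed sampling ratio, rank bound and tube length.

## Appendix: Proofs

### A. The Half-Step

Consider the iterations after the last rank-decreasing step. In each slice, (2) gives

$$\operatorname{rank}Y^{k+1}\le\operatorname{rank}X^{k+1}\le\operatorname{rank}Y^k.$$

Hence both factors eventually have a constant multi-rank $\boldsymbol\rho$. Put $W^k=X^{k+1}Y^k$.

**Lemma 3.** *For large $k$, both $W^k$ and $Z^k$ have multi-rank $\boldsymbol\rho$, and*

$$Z^{k+1}-Z^k=-\Pi_{W^k}G(Z^k), \tag{4}$$

$$\tfrac12d_k^2\le f(Z^k)-f(Z^{k+1})\le d_k^2, \tag{5}$$

$$\|W^k-Z^k\|\le d_k,\qquad g(W^k)\le2d_k,\qquad 0\le f(Z^k)-f(W^k)\le d_k^2. \tag{6}$$

*Proof.* We have $W^k=X^{k+1}Y^k$ and $X^{k+1}=W^k(Y^k)^\dagger$. So $W^k$ has multi-rank $\boldsymbol\rho$, the column spaces of $X^{k+1}$, and the row spaces of $Y^k$.

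Write $U=U_{W^k}$, $V=V_{W^k}$ and $G=G(Z^k)$. Since $Z^kV=Z^k$,

$$W^k=C^{k+1}V=Z^k-GV,\qquad Z^{k+1}=UC^{k+1}=W^k-UG(I-V).$$

This gives (4). It also gives $Z^{k+1}V=W^k$, so $Z^{k+1}$ has multi-rank $\boldsymbol\rho$.

For any orthogonal projection $A$ of $G$,

$$f(Z^k)-f(Z^k-A)=\|A\|^2-\tfrac12\|PA\|^2.$$

Taking $A=\Pi_{W^k}G$ proves (5). Taking $A=GV$, whose norm is at most $d_k$, proves the first and last parts of (6). Finally, $g(W^k)\le\|\Pi_{W^k}G\|+\|W^k-Z^k\|\le2d_k$. ∎

### B. Proof of Theorem 1

**Lemma 4.** *For every $v\ge0$ there are $c,\varepsilon>0$ and $\theta\in(\frac12,1)$ such that, whenever $e=f(Z)-v\in(0,\varepsilon)$,*

$$(1+\|Z\|)g(Z)\ge ce,\qquad (1+\|Z\|)^2g(Z)\ge ce^\theta.$$

*Proof.* For $\nu\in\{1,2\}$, let $\psi(e)$ be the infimum of $(1+\|Z\|)^\nu g(Z)$ on $\{f=v+e\}$. Choose a semialgebraic curve $Z(e)$ on these level sets that attains the infimum to within $e^2$. For small $e$, the curve is smooth and has constant multi-rank. Differentiating $f(Z(e))=v+e$ gives

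$$1\le g(Z(e))\,\|Z'(e)\|.$$

Now use the Puiseux expansion. If the curve is bounded, then $\|Z'\|=O(e^{a-1})$ for some $a>0$. Otherwise, $\|Z\|=\Theta(e^{-a})$ and $\|Z'\|=\Theta(e^{-a-1})$ for some $a>0$. In both cases,

$$\frac{\|Z'\|}{1+\|Z\|}=O(e^{-1}),\qquad \frac{\|Z'\|}{(1+\|Z\|)^2}=O(e^{a-1}).$$

Thus $\psi(e)+e^2\ge ce$ for $\nu=1$. For $\nu=2$, we get $\psi(e)+e^2\ge ce^\theta$ with $\theta=\max(\frac34,1-a)$. The term $e^2$ is absorbed for small $e$. ∎

If $e_k=0$ for some large $k$, then $Z^k$ is eventually constant by (5), and its value is critical by (6). So assume $e_k>0$, and put $w_k=1+\|Z^k\|$. Note that $d_k\to0$. We claim that, for large $k$,

$$d_k\ge c\,e_k/w_k,\qquad d_k\ge c\,e_k^\theta/w_k^2. \tag{7}$$

If $e_k\le2d_k^2$, both bounds are immediate. Otherwise, (6) gives $e_k/2\le f(W^k)-f_\infty\le e_k$. Then Lemma 4 at $W^k$, together with (6), proves (7).

By concavity, (5) and (7),

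$$e_k^{1-\theta}-e_{k+1}^{1-\theta}\ge c\,d_k^2e_k^{-\theta}\ge c\,d_k/w_k^2.$$

Therefore

$$\sum_{j\ge k}d_j/w_j^2\le Ke_k^{1-\theta}. \tag{8}$$

Since $|w_{j+1}^{-1}-w_j^{-1}|\le2d_j/w_j^2$ for large $j$, the sequence $1/w_k$ converges.

*Case 1: its limit is positive.* By (8), $Z^k$ has finite length and $\|Z^k-Z_\star\|\le Ke_k^{1-\theta}$. By (5) and (7), $e_k-e_{k+1}\ge ce_k^{2\theta}$.

In general, $e_k-e_{k+1}\ge ce_k^{1+\mu}$ with $\mu>0$ implies $e_{k+1}^{-\mu}-e_k^{-\mu}\ge c\mu$, and hence $e_k=O(k^{-1/\mu})$. Here $\mu=2\theta-1<1$, which gives the stated rates.

By (6), $W^k\to Z_\star$, while $G(W^k)^*W^k$ and $W^kG(W^k)^*$ tend to zero. So $Z_\star$ is critical.

*Case 2: its limit is zero.* Then (8) gives $1/w_k\le Ke_k^{1-\theta}$. The first bound in (7) gives

$$\log\frac{w_{k+1}}{w_k}\le\frac{d_k}{w_k}\le K\frac{e_k-e_{k+1}}{e_k}\le K\log\frac{e_k}{e_{k+1}}.$$

Summing, we get $w_k\le Ke_k^{-b}$ for some $b>0$. Now (5) and (7) yield $e_k-e_{k+1}\ge ce_k^{2+2b}$. With $\alpha=1/(1+2b)$, it follows that

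$$e_k=O(k^{-\alpha}),\qquad w_k\ge ck^{\alpha(1-\theta)}.$$

By Cauchy-Schwarz and (5), $\sum_{j=m}^{2m-1}d_j\le\sqrt{2me_m}$. Summing over dyadic blocks shows that, for $0<\beta<1$,

$$e_k=O(k^{-\beta})\ \Longrightarrow\ w_k=O(k^{(1-\beta)/2}). \tag{9}$$

Taking $\beta=\alpha$ gives the upper bound on $w_k$. For $1-2\alpha(1-\theta)<\beta<1$, the conclusion of (9) contradicts the lower bound on $w_k$, so $e_k$ is not $O(k^{-\beta})$. Any sufficiently small $\delta$ now works. ∎

### C. Proof of the Error Bound and Theorem 2(1)

**Lemma 5.** *For almost every $M$, (3) holds with a finite set $S$ whose elements have distinct norms.*

*Proof.* Put $\eta(Z)=(1+\|Z\|)g(Z)$. Since $Z\in T_Z$, we have $\|G\|^2+\langle M,G\rangle=\langle Z,G\rangle\le\eta$. Hence

$$\|G(Z)\|\le\|M\|+\sqrt{\eta(Z)}. \tag{10}$$

Let $S(M)$ be the set of limits of $G(Z_j)$ along sequences with $\eta(Z_j)\to0$. This is a semialgebraic family of bounded sets. Each is nonempty, because $Z=0$ is critical.

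*Step 1: differentiation with respect to the data.* Let $Z(M,t)$ be a semialgebraic family, with $M$ in a ball, such that $\eta\to0$ as $t\to0$ for each $M$. Shrink the ball so that the multi-rank is constant for small $t$ and Lemma 1 applies to the functions below.

By (10), $G$ tends to an analytic function $G_0(M)$. Put $v=\frac12\|G_0\|^2$ and $e=f(Z(M,t))-v(M)$. The derivatives of $Z$ lie in $T_Z$, and $\|\partial_MZ\|+t\|\partial_tZ\|=O(\|Z\|)$. The chain rule therefore gives

$$t\,\partial_te=O(\eta),\qquad \nabla_Me=-G-\nabla v+O(\eta).$$

Since $e\to0$, Lemma 1 gives $e=O(\eta)$, and then $\nabla_Me=O(\eta)$. Thus $G+\nabla v=O(\eta)$. Consequently,

$$\nabla v=-G_0,\qquad \|G-G_0\|=O(\eta). \tag{11}$$

*Step 2: finiteness.* By Lemma 4, every $v\ge0$ has an interval $(v,v+\varepsilon)$ that misses $\{\frac12\|G\|^2:G\in S(M)\}$. This semialgebraic set of values contains no interval, so it is finite.

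Suppose that $S(M)$ has two distinct elements of equal norm for a set of $M$ of positive measure. On a ball, semialgebraic choice gives two families as in Step 1 with the same $v$ and different $G_0$. This contradicts (11). So, for almost every $M$, the norms are distinct and $S(M)$ is finite.

*Step 3: the bound.* Suppose that no constant satisfies (3) for a set of $M$ of positive measure. On a ball, choose $Z(M,t)$ semialgebraically with

$$\operatorname{dist}(G,S(M))>\eta/t.$$

By (10), $\eta/t<2\|M\|+\sqrt\eta$, so $\eta\to0$. Since $G_0\in S(M)$, (11) gives a contradiction for small $t$. ∎

Now take any run. By Theorem 1 and (9), there is $\alpha\in(0,1)$ with $e_k=O(k^{-\alpha})$ and $w_k^2=O(k^{1-\alpha})$. By (5),

$$\frac1k\sum_{j=k}^{2k-1}w_j^2d_j^2=O(k^{-2\alpha}). \tag{12}$$

Applying (3) at $W^j$ and using (6) gives $\operatorname{dist}(G(Z^j),S)\le Kw_jd_j$. By (12), some $G_\infty\in S$ satisfies $\frac12\|G_\infty\|^2=f_\infty$.

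The other elements of $S$ have different norms, so they eventually stay a fixed distance from $G(Z^j)$. As $G(Z^j)$ is bounded, it follows that $\|G(Z^j)-G_\infty\|\le Kw_jd_j$ for large $j$. Part (1) follows from (12). ∎

### D. Proof of Theorem 2(2)

Partition $E$ into finitely many smooth semialgebraic manifolds $\Gamma$, on each of which every submatrix of every Fourier slice has constant rank. Define

$$L(G)=\{A:G^*A=0,\ AG^*=0\}=T_G^\perp,\qquad F(Z)=\big(G(Z)^*Z,\ ZG(Z)^*\big).$$

**Lemma 6.** *For almost every $M$, every critical point $Z$ has the following properties. Write $G=G(Z)\in\Gamma$, $L=L(G)$ and $T=T_Z$.*

(1) *$P(L\cap T)=PL$, and $\dim PL=\dim E-\dim\Gamma$.*

(2) *$\ker DF(Z)=L\cap\ker P$.*

*Proof.* For each $\Gamma$ and $\boldsymbol s$, consider

$$\mathcal I=\{(G,Z):G\in\Gamma,\ Z\in L(G)\cap\mathcal M_{\boldsymbol s}\}.$$

The left and right kernels of the slices of $G$ vary smoothly on $\Gamma$. So $\mathcal I$, if nonempty, is a smooth bundle over $\Gamma$ whose fibers have tangent spaces $L\cap T$.

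By Sard's theorem, almost every $M$ is a regular value of all the maps $\pi:\mathcal I\to E$, $\pi(G,Z)=PZ-G$. Each critical point gives a point of one such $\mathcal I$ with $\pi=M$.

Let $T\Gamma$ be the tangent space of $\Gamma$ at $G$. Choose a linear lift $\xi\mapsto(\xi,\ell\xi)$ from $T\Gamma$ to the tangent space of $\mathcal I$. Regularity says that

$$P(L\cap T)\times T\Gamma\to E,\qquad (y,\xi)\mapsto y+P\ell\xi-\xi \tag{13}$$

is onto. On the other hand, $T\Gamma\subset E\cap L^\perp$, so $\dim\Gamma+\dim PL\le\dim E$. Comparing dimensions proves (1). It also shows that $T\Gamma=E\cap L^\perp$ and that (13) is bijective.

For (2), let $DF(Z)A=0$ and put $\xi=PA$. Then

$$\xi^*Z+G^*A=0,\qquad Z\xi^*+AG^*=0. \tag{14}$$

These equations give $U_Z\xi(I-V_G)=0$ and $(I-U_G)\xi V_Z=0$. Hence $\xi\perp L\cap T$. Since $\xi\in E$, part (1) gives $\xi\perp L$, so $\xi\in T\Gamma$.

The tangent vector $(\xi,\ell\xi)$ also satisfies (14). Hence $A-\ell\xi\in L$. The pair $(P(A-\ell\xi),\xi)$ lies in the kernel of (13), so $\xi=0$ and $A\in L\cap\ker P$. The reverse inclusion is immediate. ∎

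**Lemma 7.** *For $M$ as in Lemma 6, every critical point $Z_\star$ has a neighborhood in the whole tensor space on which*

$$|f(Z)-f(Z_\star)|\le Kg(Z)^2.$$

*Proof.* Let $G_\star=G(Z_\star)$ and $\mathcal A=L(G_\star)\cap\ker P$. The map $F$ vanishes on $Z_\star+\mathcal A$.

Write $Z=Z'+B$ with $Z'\in Z_\star+\mathcal A$ and $B\perp\mathcal A$. By Lemma 6, $DF(Z')$ is uniformly injective on $\mathcal A^\perp$ near $Z_\star$. Since $F(Z)=DF(Z')B+O(\|B\|^2)$,

$$\|G(Z)-G_\star\|\le\|B\|\le K\|F(Z)\|\le Kg(Z).$$

It follows that $U_ZG_\star$ and $G_\star V_Z$ are $O(g(Z))$. Therefore

$$\langle G_\star,Z\rangle=\big\langle(U_ZG_\star)G_\star^\dagger(G_\star V_Z),Z\big\rangle=O(g(Z)^2).$$

Finally, $\langle G_\star,Z_\star\rangle=0$, so $f(Z)-f(Z_\star)=\langle G_\star,Z\rangle+\frac12\|G(Z)-G_\star\|^2$. ∎

On a convergent run, apply Lemma 7 at $W^k$. With (5) and (6), it gives

$$e_k\le Kd_k^2\le2K(e_k-e_{k+1}).$$

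So $e_k$ decays geometrically. The same holds for $d_k\le\sqrt{2e_k}$, and hence for $\|Z^k-Z_\star\|$. ∎

### E. Proof of Theorem 3(1)

**Lemma 8.** *In the setting of Theorem 3, with probability tending to one, the following holds for every $M$ as in Lemma 6. Each critical point $Z$ of tubal rank at most $\hat r$, with $G=G(Z)$, satisfies*

$$\operatorname{rank}\bar Z^{(i)}+\operatorname{rank}\bar G^{(i)}=\min(n_1,n_2)\quad\text{for all }i.$$

*Proof.* By transposition, assume $\Delta=n_2-n_1\ge0$. Call a tube *observed* if all its entries lie in $\Omega$. Put

$$\beta=\tfrac12(p/2)^{(\hat r+1)n_3},\qquad m=\lceil\beta n_2\rceil,$$

and fix an integer $D>2n_3\hat r(\hat r+2)/\beta$.

*Step 1: a property of the pattern.* We claim that, with probability tending to one, every set $J$ of $\hat r+1$ rows admits an ordering of the columns such that:

- (a) all tubes in $J\times N$ are observed, where $N$ consists of the last $m$ columns;
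- (b) all tubes $(l+u,l)$ are observed, for $0\le u<D$ and $l\le\min(n_1-u,n_2-m)$.

Couple $\Omega$ so that it contains two independent samples of density $p/2$. By Chernoff's bound, the first sample provides $N$, except with probability $e^{-cn_2}$.

For (b), split the positions $l\le\min(n_1,n_2-m)$ into residue classes modulo $D$. Allot to these classes disjoint groups of remaining columns of matching sizes. Join a position to a column of its group if the second sample contains the required tubes in that column.

Positions in one class require disjoint sets of rows. So the edges are independent, and each has probability at least $(p/2)^{Dn_3}$. Each graph has $\Theta(n_1)$ vertices per side. The usual union bound in Hall's theorem gives a perfect matching, except with probability $e^{-cn_1}$. A union bound over the classes and the sets $J$ proves the claim.

*Step 2: an upper bound on the codimension of $\Gamma$.* Put $s_i=\operatorname{rank}\bar Z^{(i)}$ and $x_i=n_1-s_i-\operatorname{rank}\bar G^{(i)}\ge0$. Suppose that $x=\max_ix_i\ge1$. The left and right kernels of $\bar G^{(i)}$ have dimensions $s_i+x_i$ and $s_i+x_i+\Delta$. By Lemma 6,

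$$\operatorname{codim}\Gamma\le\dim(L\cap T)=\sum_is_i(s_i+2x_i+\Delta)\le n_3\hat r(\hat r+2)(x+\Delta). \tag{15}$$

*Step 3: a submatrix of small rank.* Fix $i$ with $x_i=x$. Choose $a\in\ker\bar G^{(i)*}$ outside the column space of $\bar Z^{(i)}$. There are $s_i+1$ rows on which $[\bar Z^{(i)},a]$ has rank $s_i+1$. Hence there is a vector $z$, supported in a set $J$ of $\hat r+1$ rows, with

$$z^*\bar Z^{(i)}=0,\qquad z^*a=1.$$

Order the columns as in Step 1.

For $b\in\ker\bar G^{(i)}$, choose $A\in L$ with $\bar A^{(i)}=ab^*$. In a self-conjugate slice, we take all these vectors real. By Lemma 6, some $A'\in T$ has $PA'=PA$. By (a), the $i$-th Fourier slices of $A$ and $A'$ agree on $J\times N$. Thus $b^*$ agrees on $N$ with $z^*\bar A'^{(i)}$, which lies in the row space of $\bar Z^{(i)}$.

So the restriction of $\ker\bar G^{(i)}$ to $N$ has dimension at most $s_i$. At least $x+\Delta$ independent kernel vectors therefore vanish on $N$, and

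$$\operatorname{rank}\bar G^{(i)}(:,N^c)\le q:=n_1-m-x. \tag{16}$$

If $q<0$, this is already a contradiction. Otherwise, (16) holds throughout $\Gamma$, by the choice of the partition.

*Step 4: a lower bound on the codimension.* The $u$-th diagonal in (b) has length $h_u=\min(n_1-u,n_2-m)$. Since $x+\Delta\le n_2$, for large $n_2$ we have

$$h_u-q=\min(m+x-u,\ x+\Delta)\ge\tfrac\beta2(x+\Delta).$$

On this diagonal, place the values at $h_u$ distinct points of an arbitrary complex polynomial of degree less than $h_u-q$. Do so for each $u$ in slice $i$, and set all other Fourier entries to zero. By (b), this defines a linear subspace of the complexification $E_{\mathbb C}$, of dimension $\sum_u(h_u-q)$.

Each nonzero diagonal has at least $q+1$ nonzero entries. The outermost nonzero diagonal then gives a nonsingular triangular submatrix of order $q+1$. Hence the subspace meets the complex algebraic cone defined by (16) only at zero.

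By the projective dimension theorem, that cone has codimension at least $\sum_u(h_u-q)$ in $E_{\mathbb C}$. Its real points have real dimension at most its complex dimension. Therefore

$$\operatorname{codim}\Gamma\ge D\beta(x+\Delta)/2,$$

which contradicts (15). ∎

Now consider a convergent run. By (4), $G(Z^k)V_{W^k}\to0$ and $U_{W^k}G(Z^k)\to0$. Passing to convergent subsequences of the projectors gives

$$\operatorname{rank}\bar G_\star^{(i)}\le\min(n_1,n_2)-\rho_i.$$

By Lemma 8, $Z_\star$ has multi-rank $\boldsymbol\rho$. In particular, $(W^k)^\dagger$ is bounded.

It remains to treat the factors. The row spaces of $X^{k+1}=C^{k+1}(Y^k)^\dagger$ are contained in those of $(Y^k)^\dagger$ and have the same dimensions. So $(X^{k+1})^\dagger X^{k+1}=Y^k(Y^k)^\dagger$. It follows that $(X^{k+1})^\dagger W^k=Y^k$ and $(X^{k+1})^\dagger=Y^k(W^k)^\dagger$. Consequently,

$$Y^{k+1}=Y^k\big(I+(W^k)^\dagger(Z^{k+1}-W^k)\big),\qquad Y^{k+1}V_{W^k}=Y^k.$$

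The first identity and Theorem 2(2) show that $Y^k$ converges linearly. The second gives $Y^{k+1}(Y^{k+1})^*\succeq Y^k(Y^k)^*$ in each slice, so its limit has multi-rank $\boldsymbol\rho$. The pseudo-inverse is smooth at constant rank. Hence $X^{k+1}=W^k(Y^k)^\dagger$ converges linearly, and so does $C^{k+1}$ by (2). ∎

### F. Proof of Theorem 3(2)

With sizes $\boldsymbol s$, iteration (2) induces a smooth map on an open subset of $\mathcal M_{\boldsymbol s}$:

$$\Phi(Z)=Z-\Pi_WG(Z),\qquad W=Z-G(Z)V_Z.$$

Its domain consists of those $Z$ for which $W\in\mathcal M_{\boldsymbol s}$. Critical points lie in this domain and are fixed.

*Step 1: almost every run avoids any prescribed null set.* Split the rows into $\hat r$ nearly equal groups, and do the same for the columns. Let $u_j$ and $v_j$ be the indicator vectors of the groups. Let $Z_{\boldsymbol s}$ have Fourier slices $\sum_{j\le s_i}u_jv_j^*$.

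On each of the $\hat r^2$ blocks of each frontal slice, a tangent tensor at $Z_{\boldsymbol s}$ has entries of the form $a_j+b_l$. With probability tending to one, the unobserved entries in every block form a connected bipartite graph. Indeed, two vertices on the same side lack a common neighbor with probability at most $e^{-cn}$. On this event, a tangent tensor that vanishes off $\Omega$ is zero.

For $M=PZ_{\boldsymbol s}$, the derivative $D\Phi(Z_{\boldsymbol s})$ is the restriction of $\Pi_{Z_{\boldsymbol s}}(I-P)$ to the tangent space. It is therefore invertible.

The map $\Phi(XY)$ is rational in $(M,X,Y)$. So the conditions that it be defined and have derivative of rank $\dim\mathcal M_{\boldsymbol s}$ in $(X,Y)$ hold outside a proper algebraic set. On full-rank factors, $(X,Y)\mapsto XY$ is a submersion onto $\mathcal M_{\boldsymbol s}$. By Fubini's theorem, for almost every $M$, the map $\Phi$ is defined and is a local diffeomorphism almost everywhere on each $\mathcal M_{\boldsymbol s}$. It therefore pulls null sets back to null sets.

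The same holds for SVD truncation. Almost everywhere, the nonzero singular values of each slice are distinct. At such a point $Z$, with truncation $Z'$, the truncation map is smooth and has the local right inverse

$$B\mapsto B+(I-U_B)(Z-Z')(I-V_B).$$

So it is a submersion there.

There are only countably many schedules of rank reductions. Hence, for almost every start, each $Z^k$ has multi-rank equal to the current sizes and avoids a prescribed null subset of each $\mathcal M_{\boldsymbol s}$.

*Step 2: strict saddles are unstable.* Let $Z\in\mathcal M_{\boldsymbol s}$ be critical and $G=G(Z)$. On $T_Z$, define the mutually adjoint operators

$$RA=GA^*(Z^\dagger)^*,\qquad R^*A=(Z^\dagger)^*A^*G.$$

These are the derivatives of $GV_Z$ and $U_ZG$ in the direction $A$, with $G$ held fixed. So the Hessian of $f$ on $\mathcal M_{\boldsymbol s}$, which is the derivative of $\Pi_ZG(Z)$, equals

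$$H=\Pi_ZP+R+R^*.$$

Put $A'=D\Phi(Z)A$. Since $W=\Phi(Z)V_Z$, the variation $\dot W$ satisfies $\dot WZ^\dagger=A'Z^\dagger$. Thus $R^*\dot W=R^*A'$. Using also $V_W=V_Z$, we obtain

$$A'=A-\Pi_ZPA-RA-R^*A'.$$

With $B=A'-A$, this reads $(I+R^*)B=-HA$. The form $Q(A)=\langle A,HA\rangle$ therefore satisfies

$$Q(A')-Q(A)=-2\|B\|^2+\|PB\|^2\le-\|B\|^2\le-c|Q(A)|.$$

The last step uses $|Q(A)|\le K\|HA\|^2\le K\|B\|^2$.

If $Q(A)<0$ for some $A$, then $|Q|$ grows exponentially along the iterates of $A$ under $D\Phi(Z)$. So $D\Phi(Z)$ has an eigenvalue of modulus greater than one.

Countably many neighborhoods from Lemma 2 cover all such critical points. A run converging to one of these points eventually lies in one of the corresponding null sets. By Step 1 and Theorem 3(1), for almost every start, a finite limit $Z_\star$ has multi-rank equal to the final sizes $\boldsymbol s$ and satisfies $H\succeq0$.

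*Step 3: local minimality.* Use the notation of Lemma 6 at $Z_\star$. By its first part, $P:L\cap\mathcal M_{\boldsymbol s}\to PL$ is a submersion at $Z_\star$. Its fiber through $Z_\star$ is locally a manifold $\mathcal N$, with tangent space $L\cap T\cap\ker P$. All points of $\mathcal N$ have the same residual, so they are critical and have the same objective value.

On $\mathcal M_{\boldsymbol s}$, we have $F=((\Pi_ZG)^*Z,\ Z(\Pi_ZG)^*)$. Hence $HA=0$ implies $DF(Z_\star)A=0$. By Lemma 6(2), $\ker H$ is exactly the tangent space of $\mathcal N$. So $H$ is positive definite normal to $\mathcal N$. Taylor's formula in the normal directions shows that $Z_\star$ is a local minimizer of $f$ on $\mathcal M_{\boldsymbol s}$.

Every feasible triple near the limit has $XY\in\mathcal M_{\boldsymbol s}$. Therefore

$$\tfrac12\|XY-C\|^2\ge f(XY)\ge f(Z_\star),$$

with equality at the limit. ∎

### G. Proof of Theorem 4

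*Step 1: one slice for large $|t|$.* Drop the index $i$, and write $C$ for the slice. Put $\tau=1/t$, $z=t+c$, and

$$J=\begin{bmatrix}1/z&-b^*/z\\0&I\end{bmatrix}.$$

Both $J$ and $CJ$ are analytic at $\tau=0$, with values $\operatorname{diag}(0,I)$ and $\operatorname{diag}(1,D)$. Hence

$$(I+C^*C)^{-1}=J\big(J^*J+(CJ)^*CJ\big)^{-1}J^*$$

is analytic there, with value $\operatorname{diag}(0,(I+D^*D)^{-1})$.

By the gap assumption, the projector $V(\tau)$ onto the leading $r$ right singular vectors of $C$ is analytic at $\tau=0$. Also, $\sigma_{r+1}(C)/\sigma_r(C)\le\lambda<1$ for large $|t|$.

The tail $N=C(I-V)$ is meromorphic in $\tau$. It is bounded, because $C$ is a rank-one perturbation of a fixed matrix. So $N$ is analytic, and its lower right block is $N_{22}=R+O(\tau)$.

The identities $C^*N=N^*N$ and $NC^*=NN^*$ first show that the first row and column of $N$ are $O(\tau)$. They then give

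$$\bar zN_{21}=-N_{22}b+O(\tau),\qquad \bar zN_{11}=-a^*N_{21}+O(\tau^2).$$

Hence

$$N_{11}=\tau^2a^*Rb+O(|\tau|^3). \tag{17}$$

*Step 2: one iteration.* Put $t_k=Z^k_{111}$, so that $C^{k+1}=C(t_k)$. In each slice, take the tangent of the largest angle between the row space of $Y^k$ and the leading right singular subspace of $C(t_k)$. Let $\phi_k$ be the maximum of these tangents.

In singular vector coordinates, write a slice of $C(t_k)$ as $\operatorname{diag}(\Sigma_1,\Sigma_2)$. Write the range of the corresponding slice of $(Y^k)^*$ as the range of $[I;B]$, with $\|B\|_2\le\phi_k$. Iteration (2) projects the slice of $C(t_k)$ onto the range of $[\Sigma_1;\Sigma_2B]$. The result differs from $\operatorname{diag}(\Sigma_1,0)$ by at most $2\|\Sigma_2\|_2\phi_k$ in spectral norm. Its row space has tangent at most $\lambda^2\phi_k$ relative to the same leading subspace.

Suppose that $\phi_k<|t_k|^{-3}$. Averaging (17) over the slices gives

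$$t_{k+1}=t_k-\gamma t_k^{-2}+O(|t_k|^{-3}). \tag{18}$$

Since $V$ is analytic in $1/t$, the leading subspaces move by $O(t_k^{-4})$. Therefore

$$\phi_{k+1}\le\lambda^2\phi_k+O(t_k^{-4}). \tag{19}$$

*Step 3: an invariant region.* For large $t_\circ$, (18) and (19) show that the conditions

$$-t_k\operatorname{sign}\gamma>t_\circ,\qquad \phi_k<|t_k|^{-3}$$

are preserved. They define an open set of full-rank starts. This set is nonempty: the truncation of $C(t)$, for large $|t|$ of the required sign, has $t_0=t+O(t^{-2})$ and $\phi_0=O(t^{-4})$.

In this region, (18) gives $|t_{k+1}|^3-|t_k|^3\to3|\gamma|$. This proves the first assertion.

Finally, $Z^{k+1}=C(t_k)-N(t_k)+O(|t_k|^{-3})$, where $N$ now denotes the tensor of tails. Thus $d_k=\Theta(t_k^{-2})=\Theta(k^{-2/3})$. Summing (5) gives $e_k=\Theta(k^{-1/3})$. ∎
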